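# Limits of Symbolic Computation with Analytic Monotone Operators in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider formulas built from algebraic functions, derivatives, solutions of finite-dimensional linear differential systems and arbitrary analytic functions of $d$ variables. Suppose that such a formula gives, locally, the solution of a nonsingular system of $k$ analytic equations whose parameters enter polynomially. We show that it can be replaced by a formula in which every non-algebraic operation has at most $d+k$ arguments and returns a function of the unknowns alone. In general $d+k$ cannot be lowered. We apply this to the resolvent $(M+T)^{-1}y$ of an analytic monotone operator in dimension $k$, with $y$ and all entries of the symmetric matrix $M$ left symbolic. If $T=\nabla f$ is not algebraic, every formula needs a function of at least as many variables as $f$ has nonquadratic directions. If the complexified graph of $\nabla f$ contains no algebraic curve, it needs a function of at least $k(k+1)/2$ variables. This bound is attained in every dimension.

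## 1 Introduction

Resolvents and Fenchel conjugates are defined implicitly, and much of the practical value of convex analysis depends on making them explicit. A computer algebra system does this with a library of special functions. The library for convex analysis must already go beyond the elementary functions, since the proximity operator of the entropy involves Lambert's $W$.

Symbolic conjugation was developed by Bauschke & von Mohrenschildt [3] and by Borwein & Hamilton [5]. Lauster, Luke & Tam [12] introduced a matching class of monotone operators on the real line, closed under sums, inverses and resolvents, and computed proximity operators with a symbolic step size. In higher dimensions their treatment covers separable operators. There the step size generalizes to a *metric*, which couples the coordinates, and proximity operators in a non-diagonal metric are usually found numerically (see [4]). This suggests the question of which operators have an explicit resolvent in a symbolic metric, when the library may be enlarged at will by analytic functions of a bounded number of variables.

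There are two classical approaches to proving that no formula exists. The first fixes the library, as in the work of Ritt [15] and Khovanskii [8], or in the result of Adly, Bourdin & Caubet [1] on the proximity operator of a sum. The second allows arbitrary functions of few variables, as in Hilbert's thirteenth problem. Continuous functions then represent everything [10], whereas analytic ones do not [14, 19]. The classical analytic examples rest on the absence of algebraic differential equations, although differentially algebraic examples in two variables have been constructed [17]. None of these works bounds the number of variables needed to solve a given system of equations. The difficulty is that a formula may pass through auxiliary quantities unrelated to the unknowns. For polynomial equations, these are what separates resolvent degree from essential dimension [7].

In this work we show that, once algebraic functions are free, auxiliary quantities save at most one variable per unknown (Theorem 3.9 and Corollary 3.10). This holds for every nonsingular analytic system whose parameters enter polynomially. It is an analogue, for special functions, of Abel's theorem on natural irrationalities. From it we deduce an explicit lower bound for the resolvent of any non-algebraic analytic monotone operator in a fully symbolic metric (Theorem 4.6). For an analytic convex function $f$, it follows that univariate special functions can suffice only if $\nabla f$ is algebraic or $f$ is one-dimensional up to a quadratic term (Corollary 4.7). Section 5 treats sharpness, some standard penalties and sparse metrics.

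## 2 Preliminaries

Let $a=(a_1,\dots,a_n)$ be the coordinates on a domain $U\subseteq\mathbb C^n$. These are our *parameters*. Let $\mathbb F$ be an algebraic closure of the field of meromorphic functions on $U$. The partial derivatives $\partial_i$ extend uniquely to $\mathbb F$, and any finitely many elements of $\mathbb F$ are holomorphic functions on a subdomain.

All subfields are assumed to contain $\mathbb C$. We write $\overline K$ for algebraic closure and $\operatorname{td}$ for transcendence degree. By a *differential field* we mean an algebraically closed subfield which contains $a$ and is stable under every $\partial_i$. The smallest one is $K_0:=\overline{\mathbb C(a)}$.

For $S\subseteq\mathbb F$, let $\operatorname{rank}S$ be the dimension of the span of the gradients $\nabla s\in\mathbb F^n$, $s\in S$, and put
$$\operatorname{cl}(S):=\{g\in\mathbb F:\nabla g\in\operatorname{span}\nabla S\}.$$
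By the rank theorem, $g\in\operatorname{cl}(t_1,\dots,t_d)$ means that, on a subdomain, $g$ is a holomorphic function of $t_1,\dots,t_d$. Fields of the form $\operatorname{cl}(S)$ are called *closed*. They are algebraically closed, and the intersection of two closed fields is closed.

Given fields $S\subseteq K$, we say that $E$ is *independent of $K$ over $S$* if every finite tuple from $E$ has the same transcendence degree over $K$ as over $S$.

Let $\Omega$ be the space of Kähler differentials of $\mathbb F$ over $\mathbb C$. Its dual consists of all $\mathbb C$-linear derivations of $\mathbb F$. We write $\Omega_K$ for the $\mathbb F$-span of $dK$, which is naturally $\mathbb F\otimes_K\Omega_{K/\mathbb C}$. A subspace of $\Omega$ is *defined over* $K$ if it is spanned by elements of $\Omega_{K/\mathbb C}$.

**Fact 2.1 (Differentials [6, §16.5]).** *A form lies in $\Omega_K$ if and only if it is annihilated by all derivations vanishing on $K$. Elements of $\mathbb F$ are algebraically independent over $K$ if and only if their differentials are linearly independent modulo $\Omega_K$. Consequently, $E$ is independent of $K$ over $S$ if and only if $\Omega_{SE}\cap\Omega_K=\Omega_S$.*

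The next fact expresses the existence of a smallest field of definition for a variety.

**Fact 2.2 (Fields of definition [11, Ch. III]).** *Let $K_1,K_2\subseteq K$ be algebraically closed. If $E$ is independent of $K$ over $K_1$ and over $K_2$, then it is independent of $K$ over $K_1\cap K_2$.*

**Fact 2.3 (Constants, cf. [9, Ch. II]).** *Let $H$ be the common kernel of a set $\mathcal D$ of derivations of $\mathbb F$.*

*(a) If $V$ is a vector space over $H$, then every subspace of $\mathbb F\otimes_HV$ which is stable under all $X\otimes1$, $X\in\mathcal D$, is spanned by elements of $V$.*

*(b) Every $\mathcal D$-stable subfield $K$ is linearly disjoint from $H$ over $K\cap H$.*

Both parts follow by differentiating a vector or relation of minimal support with one coefficient equal to $1$. The derivations need not commute.

The *Lie derivative* along a derivation $X$ is given by $\mathcal L_X(f\,dg)=X(f)\,dg+f\,d(Xg)$. It satisfies
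$$(\mathcal L_X\omega)(Y)=X(\omega(Y))-\omega([X,Y]),\qquad \mathcal L_{fX}\omega=f\mathcal L_X\omega+\omega(X)\,df.\tag{1}$$
Let $\Delta$ be the $\mathbb F$-span of $\partial_1,\dots,\partial_n$, and define
$$N_K:=\{\omega\in\Omega_K:\omega(\Delta)=0\},\qquad \theta(g):=dg-\sum_i(\partial_ig)\,da_i.$$
If $a\subseteq K$, then $\theta(g)\in N_K$ for every $g\in K$, and $\Omega_K=N_K\oplus\Omega_{K_0}$. For any $K$, the map $dg\mapsto\nabla g$ sends $\Omega_K$ onto $\operatorname{span}\nabla K$ with kernel $N_K$. Hence, for fields $L\subseteq E$,
$$\operatorname{td}(E/L)=\operatorname{rank}E-\operatorname{rank}L+\dim(N_E/N_L).\tag{2}$$

## 3 Natural Formulas

We first say what counts as a formula. Since our aim is lower bounds, the definition is generous.

**Definition 3.1 ($d$-formulas).** A tuple $x$ of analytic functions has a *$d$-formula* if, on some subdomain, its entries lie in the last member of a tower $K_0\subseteq K_1\subseteq\dots\subseteq K_s$. Here $K_{i+1}$ is the differential field generated by $K_i$ and an element $g$ such that either

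(i) $g\in\operatorname{cl}(t_1,\dots,t_d)$ for some $t_1,\dots,t_d\in K_i$; or

(ii) $g$ and all its partial derivatives span a finite-dimensional space over $K_i$.

The *arity* of $x$, denoted $\operatorname{ar}(x)$, is the least such $d$.

**Remark 3.2.** Differentiation and algebraic functions of any number of variables are free. By (ii), so are exponentials, logarithms, primitives of closed one-forms and solutions of integrable linear systems. Step (i) admits every analytic function of $d$ variables. Real analytic formulas are covered by complexification, and a formula with finitely many analytic cases is covered by passing to an open set on which one case applies.

**Definition 3.3 (Natural formulas).** A closed field $L$ of rank $r$ has *algebraic level sets* if $\operatorname{td}(L(a)/L)=n-r$. A *natural $p$-formula* for $x$ over $L$ is a list $g_1,\dots,g_m\in L$ such that

(a) each $g_j$ is a function of at most $p$ elements of $\overline{\mathbb C(a,g_1,\dots,g_{j-1})}$; and

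(b) $x$ is algebraic over $\mathbb C(a,g_1,\dots,g_m)$.

By (2), the inequality $\operatorname{td}(L(a)/L)\ge n-r$ always holds, and equality is equivalent to $N_{L(a)}=N_L$.

A natural $p$-formula is a $p$-formula, and our goal is a converse. The use of differentials and Lie derivatives follows Ax [2], and the inspection of one step of a tower at a time is as in Umemura [18]. The next three results use only that $\mathbb F$ is an algebraically closed field with commuting derivations satisfying $\partial_ia_j=\delta_{ij}$. They therefore hold in differential extensions of $\mathbb F$ as well.

Call an algebraically closed subfield *stable* if it is stable under some basis of $\Delta$.

**Lemma 3.4.** *Let $K$ be a differential field and $H$ a closed field.*

*(a) The fields $K$, $H$ and $K\cap H$ are stable.*

*(b) If $E$ is stable, then $\mathcal L_\delta N_E\subseteq N_E$ for all $\delta\in\Delta$.*

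*(c) If $H=\operatorname{cl}(S)$ with $S\subseteq K$, then $\overline{KH}$ is a differential field, $N_{KH}=N_K+N_H$, and $H$ is independent of $K$ over $K\cap H$.*

*Proof.* Given a set $S$, choose $h_1,\dots,h_m\in S$ whose gradients form a basis of $\operatorname{span}\nabla S$. Complete them by coordinates to $h_1,\dots,h_n$ with independent gradients, and let $\delta_1,\dots,\delta_n\in\Delta$ be the dual derivations. These commute, since their brackets lie in $\Delta$ and annihilate every $h_j$. The field $\operatorname{cl}(S)$ is the common kernel of $\delta_{m+1},\dots,\delta_n$, so it is stable under all $\delta_j$. If $S\subseteq K$, then the $\delta_j$ and the $\partial_i$ are $K$-linear combinations of each other, so $K$ is stable under the $\delta_j$ too.

(a): This follows from the above and the identity $K\cap H=K\cap\operatorname{cl}(K\cap H)$.

(b): The space $\Omega_E$ is invariant under $\mathcal L_\delta$ for $\delta$ in a basis of $\Delta$. By the first identity in (1), so is $N_E$. By the second, $\mathcal L_\delta\omega$ is $\mathbb F$-linear in $\delta\in\Delta$ when $\omega\in N_E$.

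(c): The first assertion follows from stability under the $\delta_j$, and the last from Fact 2.3(b). Let $\omega_1+\omega_2\in N_{KH}$ with $\omega_1\in\Omega_K$ and $\omega_2\in\Omega_H$. By moving a combination of $dh_1,\dots,dh_m$ from $\omega_2$ to $\omega_1$, we can arrange that $\omega_2\in N_H$. Then $\omega_1\in N_K$. ∎

The following lemma adapts, to fields of arbitrary transcendence degree, the chain argument which produces the algebraic part of a foliation (cf. [13]).

**Lemma 3.5.** *If a subspace $\mathcal A\subseteq\Omega$ is defined over each of two algebraically closed fields $K$ and $H$, then $\mathcal A\subseteq\Omega_{K\cap H}$.*

*Proof.* Put $S:=K\cap H$. Let $\omega\in\mathcal A$, and choose a finite tuple $b$ with $\omega\in\Omega_{\mathbb C(b)}$. We may enlarge $\mathbb F$ as a field and extend $\mathcal A$ by scalars. Consider all pairs $(K',H')$ of algebraically closed subfields of such enlargements for which $K'\cap H'=S$ and $\mathcal A$ is defined over both. Choose a pair which maximizes $\operatorname{td}(b/K')$.

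In a further enlargement, take an automorphism $\sigma$ fixing $K'$ pointwise such that $b$ is independent of $K'H''$ over $K'$, where $H'':=\sigma H'$. Since $\mathcal A$ is defined over $K'$, it is preserved by $\sigma$. It is therefore defined over $H''$, and $K'\cap H''=S$. Thus $(H'',K')$ is one of the pairs considered, and
$$\operatorname{td}(b/H'')\ge\operatorname{td}(b/K'H'')=\operatorname{td}(b/K').$$
By maximality, equality holds. So $b$ is independent of $\overline{K'H''}$ over both $K'$ and $H''$, and hence over $S$ by Fact 2.2. Fact 2.1 now gives $\omega\in\Omega_{S(b)}\cap\Omega_{K'}=\Omega_S$. ∎

The next proposition is our main tool. Its point is that the derivations defining $H$ need not preserve $K$.

**Proposition 3.6 (Intersection property).** *If $K$ is stable and $H$ is closed, then*
$$N_K\cap N_H=N_{K\cap H}.$$

*Proof.* Put $\mathcal A:=N_K\cap N_H$. By Lemma 3.5, it suffices to show that $\mathcal A$ is defined over $H$ and over $K$.

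By Lemma 3.4(b), $\mathcal A$ is invariant under $\mathcal L_\delta$ for all $\delta\in\Delta$. The field $H$ is the common kernel of those $\delta\in\Delta$ which vanish on it, and these act on $\Omega_H=\mathbb F\otimes_H\Omega_{H/\mathbb C}$ as $\delta\otimes1$. By Fact 2.3(a), $\mathcal A$ is defined over $H$. It follows that $\mathcal A$ is invariant under $\mathcal L_Y$ for *every* derivation $Y$ vanishing on $H$.

Now let $X$ be a derivation vanishing on $K$, and let $\omega\in\mathcal A$. Then $\mathcal L_X\omega\in\Omega_K$. Let $Y$ either belong to $\Delta$ or vanish on $H$. Since $\omega(X)=\omega(Y)=0$, identity (1) gives
$$(\mathcal L_X\omega)(Y)=-\omega([X,Y])=-(\mathcal L_Y\omega)(X)=0,$$
where the last equality holds because $\mathcal L_Y\omega\in\mathcal A\subseteq\Omega_K$. By Fact 2.1, $\mathcal L_X\omega\in\mathcal A$. As $K$ is algebraically closed, it is the common kernel of all such $X$. Fact 2.3(a) shows that $\mathcal A$ is defined over $K$. ∎

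Fix a closed field $L$ with algebraic level sets. The *natural part* of a differential field $K$ is
$$K^\natural:=\overline{(K\cap L)(a)}.$$

**Lemma 3.7.** *The field $\overline{L(a)}$ is independent of $K$ over $K^\natural$. In particular, $K\cap\overline{L(a)}=K^\natural$.*

*Proof.* Since $N_{L(a)}=N_L$, Proposition 3.6 gives
$$\Omega_K\cap\Omega_{L(a)}=(N_K\cap N_L)\oplus\Omega_{K_0}=N_{K\cap L}\oplus\Omega_{K_0}\subseteq\Omega_{K^\natural}.$$
Now apply Fact 2.1. ∎

The two kinds of step in Definition 3.1 can be treated together.

**Lemma 3.8.** *Let $K\subseteq K'$ be a step of a $d$-formula. In some algebraically closed differential extension of $\mathbb F$, there are a differential field $\widetilde K\supseteq K$ and a tuple $t$ of at most $d$ elements of $\widetilde K$ such that $\mathbb F$ is independent of $\widetilde K$ over $K$, and $K'$ is algebraic over $\widetilde K\operatorname{cl}(t)$.*

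*Proof.* For a step of type (i), take $\widetilde K=K$ and use Lemma 3.4(c).

For a step of type (ii), let the column $v$ be a $K$-basis of the span of $g$ and its derivatives. Then $\partial_iv=A_iv$ for matrices $A_i$ over $K$. These satisfy the integrability conditions because the entries of $v$ are linearly independent over $K$. Adjoin to $\mathbb F$ a square matrix $Y$ of indeterminates with $\partial_iY=A_iY$, and set $\widetilde K:=\overline{K(Y)}$. The entries of $Y^{-1}v$ have zero gradient, so we may take $t$ empty. ∎

We can now prove the main result of this section.

**Theorem 3.9 (Removal of auxiliary quantities).** *Let $L$ be a closed field of rank $r$ with algebraic level sets, and let $x$ be algebraic over $L(a)$. If $x$ has a $d$-formula with tower in $\mathbb F$, then it has a natural $(d+r)$-formula over $L$.*

*Proof.* Let $K\subseteq K'$ be a step of the formula and put $E:=K'\cap L$. We shall find subfields $E'\subseteq E$ and $S\subseteq K^\natural$ such that
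$$E\subseteq\overline{E'(a)},\qquad E'\subseteq\operatorname{cl}(S),\qquad \operatorname{rank}S\le d+r.\tag{3}$$

Work in the extension given by Lemma 3.8. Spaces of differentials attached to subfields of $\mathbb F$ simply extend by scalars. Form the closed fields
$$H_0:=\operatorname{cl}(t),\qquad H:=\operatorname{cl}(L\cup t),\qquad H':=\operatorname{cl}(\widetilde K\cap H).$$
Then $H_0\subseteq H'\subseteq H$ and $\operatorname{rank}H\le d+r$. Define
$$E':=E\cap H',\qquad S:=K^\natural\cap H'.$$
The third assertion of (3) is immediate.

By Lemma 3.4(c), $N_E\subseteq N_{\widetilde K}+N_{H_0}$. Both $N_E$ and $N_{H_0}$ lie in $N_H$, so Proposition 3.6 yields
$$N_E\subseteq(N_{\widetilde K}\cap N_H)+N_{H_0}=N_{\widetilde K\cap H}+N_{H_0}\subseteq N_{H'}.$$
The field $E$ is stable by Lemma 3.4(a), so a second application of Proposition 3.6 gives $N_E=N_{E'}$. A third application, to $K'$ and $L$ in $\mathbb F$, shows that every $g\in E$ satisfies
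$$\theta(g)\in N_{K'}\cap N_{L(a)}=N_{K'}\cap N_L=N_E=N_{E'}.\tag{4}$$
Hence $dg\in\Omega_{E'(a)}$. By Fact 2.1, this is the first assertion of (3).

For the second assertion, observe that $E'$ is independent of $\widetilde K$ over $\widetilde K\cap H'$, by Lemma 3.4(c). It is also independent of $\widetilde K$ over $K^\natural$, by Lemmas 3.7 and 3.8. By Fact 2.2, it is independent of $\widetilde K$ over $S$. For $g\in E'$, relation (4) therefore gives
$$\sum_i(\partial_ig)\,da_i=dg-\theta(g)\in\Omega_{\widetilde K}\cap\Omega_{SE'}=\Omega_S.$$
Evaluating on $\partial_1,\dots,\partial_n$ shows that $\nabla g\in\operatorname{span}\nabla S$. This proves (3).

By (3), each $K_{i+1}^\natural$ is algebraic over the field generated by $a$ and some elements of $L$, each a function of at most $d+r$ elements of $K_i^\natural$. We have $K_0^\natural=K_0$, and the entries of $x$ lie in $K_s^\natural$ by Lemma 3.7. Working backwards from $x$, only finitely many elements are needed at each stage. Listed in order, they form a natural $(d+r)$-formula. ∎

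**Corollary 3.10.** *Let $\Phi(a,x)=0$ be a system of $k$ equations in $k$ unknowns, polynomial in $a$ with coefficients holomorphic in $x$. Let $x(a)$ be a holomorphic solution along which $\partial\Phi/\partial x$ is invertible. If $x$ has a $d$-formula, then it has a natural $(d+k)$-formula over $\operatorname{cl}(x)$.*

*Proof.* Shrink $U$ to the domain of the formula and put $L:=\operatorname{cl}(x)$. By implicit differentiation, $r:=\operatorname{rank}L\le k$ equals the rank of $\partial\Phi/\partial a$. Thus $a$ satisfies polynomial equations over $L$ whose Jacobian has rank $r$, and so $\operatorname{td}(L(a)/L)\le n-r$. Theorem 3.9 applies. ∎

Every expression formed from analytic operators by sums, inverses, compositions and multiplication by symbolic matrices leads to a system which is polynomial in its parameters. One introduces an unknown for each intermediate quantity.

## 4 Operators in Several Dimensions

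Let $T$ be an analytic monotone operator on an open convex subset of $\mathbb R^k$. For a positive definite symmetric matrix $M$, the matrix $M+T'(x)$ is invertible. Hence
$$J_T(M,y):=(M+T)^{-1}y$$
is analytic on an open set. The resolvent of $T$ in the metric $M$ is $J_T(M,My)$. It has the same arity as $J_T$, since the change of parameters is birational. When $T=\nabla f$, it is the proximity operator of $f$ in the metric $M$. In that case $J_T(M,\cdot)$ is also the gradient of $(f+\frac12\langle\cdot,M\cdot\rangle)^*$, so our lower bounds apply to this conjugate too.

We fix a holomorphic extension of $T$ to a connected complex neighbourhood of its domain.

**Definition 4.1.** The *nonlinear rank* of $T$ is
$$\mu:=\dim\operatorname{aff}(\operatorname{gph}T)-k.$$
The *transcendental rank* $\rho$ is the least $r$ with the following property: on some open set there is a holomorphic submersion $u$ to $\mathbb C^r$ such that $(x,T(x))$ has transcendence degree at most $k-r$ over the meromorphic functions of $u$.

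We have $\rho=0$ exactly when $T$ is algebraic. Restricting the algebraic relations to general level sets of $u$ shows that an open part of the complexified graph is filled by algebraic submanifolds of dimension $k-\rho$. In particular, $\rho=k$ if that graph contains no piece of an algebraic curve.

If $T=\nabla f$, the directions along which the derivative of $f$ is affine form a space of dimension $k-\mu$. So $\mu$ is the least number of linear forms such that $f$ is a quadratic polynomial plus a function of these forms. On their level sets $T$ is affine, and hence $\rho\le\mu$.

We shall also allow sparse metrics. Let $G$ be a connected graph on $\{1,\dots,k\}$ with $e$ edges. The parameters $a$ are the entries of $y$, the diagonal entries of $M$, and the entries $M_{ij}=M_{ji}$ for the edges $ij$. All other entries of $M$ are zero. Thus $n=2k+e$, and $n=k(k+3)/2$ for the complete graph.

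Write $x:=J_T(M,y)$. Then $(M,x)$ are local coordinates and $y=Mx+T(x)$. By implicit differentiation, $\operatorname{span}\nabla x$ consists of the covectors
$$\ell_w(\dot M,\dot y):=w^\top(\dot y-\dot Mx),\qquad w\in\mathbb F^k,$$
and $\nabla x_i$ corresponds to $w=(M+T'(x))^{-\top}e_i$. Up to sign, the coefficients of $\ell_w$ are
$$w_i,\qquad w_ix_i,\qquad w_ix_j+w_jx_i\quad(ij\text{ an edge}).\tag{5}$$

**Lemma 4.2.** *(a) A differential field which contains a nonconstant element of $\operatorname{cl}(x)$ contains every $x_i$.*

*(b) If $T$ is not algebraic, then $x\notin K_0^k$.*

*Proof.* (a): The field contains the coefficients (5) for some $w\ne0$, so it contains some $x_i$. For $\nabla x_i=\ell_w$, the entry $w_i$ is a quotient of principal minors of $M+T'(x)$. Both are nonzero polynomials in the diagonal entries of $M$, so $w_i\ne0$. By (5), the field contains $x_j$ for every neighbour $j$ of $i$. Since $G$ is connected, the claim follows.

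(b): If $x\in K_0^k$, then $\mathbb C(M,x,T(x))$ has transcendence degree $n$. The $n-k$ parameters in $M$ are algebraically independent over the functions of $x$. So $\mathbb C(x,T(x))$ has transcendence degree $k$, and $T$ is algebraic. ∎

Natural formulas for a resolvent cannot proceed in stages, as the next lemma shows.

**Lemma 4.3.** *Suppose that $T$ is not algebraic. There is a closed field $L\subseteq\operatorname{cl}(x)$ of rank $r\ge\rho$ such that:*

*(a) $L$ has algebraic level sets and $x$ is algebraic over $L(a)$;*

*(b) if $x$ has a natural $p$-formula over $L$, then $L\subseteq\operatorname{cl}(t_1,\dots,t_p)$ for some $t_1,\dots,t_p\in K_0$.*

*Proof.* Among the closed subfields $L\subseteq\operatorname{cl}(x)$ with
$$N_{L(x,T(x))}=N_L,\tag{6}$$
choose one of least rank $r$. The field $\operatorname{cl}(x)$ is a candidate. By (2), condition (6) says that $(x,T(x))$ has transcendence degree $k-r$ over $L$. Finitely many elements of $L$ witness this. On a subdomain they are functions of $r$ independent functions of $x$, so $r\ge\rho$.

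(a): The field $L(a,x)=L(M,x,T(x))$ has transcendence degree at most $(n-k)+(k-r)=n-r$ over $L$. Its subfield $L(a)$ has transcendence degree at least $n-r$. Both claims follow.

(b): By Lemma 4.2(b), the formula has a nonconstant member. The first such member lies in $L':=L\cap\operatorname{cl}(t)$ for a tuple $t$ of at most $p$ elements of $K_0$. By Lemma 3.4(c), $K:=\overline{K_0\operatorname{cl}(t)}$ is a differential field with $N_K=N_{\operatorname{cl}(t)}$. It contains $x$ by Lemma 4.2(a), and hence also $T(x)=y-Mx$. By (6) and Proposition 3.6,
$$N_{L'(x,T(x))}\subseteq N_{\operatorname{cl}(t)}\cap N_L=N_{L'}.$$
Thus $L'$ satisfies (6). Minimality gives $\operatorname{rank}L'=r$, and so $L'=L$. ∎

It remains to count the parameters on which $L$ depends. In the next two lemmas, $G$ is complete and $T$ is not algebraic. We identify $x$ and $w$ with the linear forms
$$\hat x:=X_0+\sum_ix_iX_i,\qquad \hat w:=\sum_iw_iX_i$$
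in indeterminates $X_0,\dots,X_k$. By (5), the covector $\ell_w$ is then identified with the quadratic form $\hat w\hat x$.

**Lemma 4.4.** *The $K_0$-span $\mathcal V$ of $1,x_1,\dots,x_k$ has dimension $\mu+1$.*

*Proof.* Let $z$ be the column $(1,x,T(x))$, whose entries also span $\mathcal V$. Put $Z:=\partial z/\partial x$ and $A:=(-y,\ M,\ I)$. Then $Az=0$, and $AZ=M+T'(x)$ is invertible. Let $R$ be the space of rows $\kappa$ over $K_0$ with $\kappa z=0$, and let $R':=\{\kappa\in R:\kappa Z=0\}$.

We first show that
$$R=R'\oplus\{w^\top A:w\in K_0^k\}.\tag{7}$$
Given $\kappa\in R$, put $w^\top:=\kappa Z(AZ)^{-1}$. Differentiating $\kappa z=0$ and $Az=0$ gives
$$(\partial_i\kappa)z=-\kappa Z\,\partial_ix=-w^\top AZ\,\partial_ix=w^\top(\partial_iA)z=-\ell_w(\partial_i).\tag{8}$$
So every coefficient of $\hat w\hat x$ lies in $\mathcal V$.

Suppose that $w\notin K_0^k$. Choose a valuation $\nu$ of $K_0(x,w)$ which is trivial on $K_0$ and negative on some $w_i$. Extend it to polynomials by taking the minimum over the coefficients. Gauss's lemma gives
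$$\nu(\hat w\hat x)=\nu(\hat w)+\nu(\hat x)<\nu(\hat x).$$
This is impossible, since every element of $\mathcal V$ has valuation at least $\nu(\hat x)$. Hence $w\in K_0^k$, which proves (7).

Next let $\kappa\in R'$. By (8), $\partial_i\kappa\in R$, so $\partial_i\kappa=\kappa_i+v_i^\top A$ with $\kappa_i\in R'$ and $v_i\in K_0^k$. Differentiating $\kappa Z=0$ gives
$$v_i^\top=-\kappa(\partial_iZ)(AZ)^{-1}.$$
Since $Z$ is a function of $x$, for each $m$ the covector $(v_{1m},\dots,v_{nm})\in K_0^n$ lies in $\operatorname{span}\nabla x$. It therefore equals some $\ell_w$. If $w\neq0$, then (5) gives $x\in K_0^k$, contrary to Lemma 4.2(b). So all $v_i$ vanish, and $R'$ is stable under the $\partial_i$.

By Fact 2.3(a), $R'$ is spanned by constant rows. These are exactly the affine equations of $\operatorname{gph}T$, so $\dim R'=k-\mu$. By (7), $\dim\mathcal V=(2k+1)-(2k-\mu)=\mu+1$. ∎

**Lemma 4.5.** *Let $V\subseteq\mathbb F^n$ be a subspace spanned by vectors in $K_0^n$. Suppose that $\ell_w\in V$ for all $w$ in an $r$-dimensional subspace $W\subseteq\mathbb F^k$. Then, with $m:=\min\{r,\mu\}$,*
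$$\dim V\ge r(\mu+1)-\binom m2.$$

*Proof.* Let $P$ be the smallest space of linear forms which contains $\hat x$ and has a basis over $K_0$. By Lemma 4.4, $\dim P=\mu+1$.

Since $K_0$ is algebraically closed, we can embed $\mu+1$ copies of $\mathbb F$ in a common field so that they are linearly disjoint over $K_0$. Let $(\hat x_j,W_j)$, $0\le j\le\mu$, be the corresponding copies of $(\hat x,W)$, and extend $V$ and $P$ by scalars from $K_0$. Then $V$ contains every $W_j\hat x_j$. Moreover, $\hat x_j$ lies in no proper subspace of $P$ which is defined over the field generated by the other copies.

Let $P_j$ be the span of $\hat x_0,\dots,\hat x_{j-1}$. It follows that $\hat x_j\notin P_j$. It also follows that adjoining $\hat x_0,\dots,\hat x_{j-1}$ to $W_j\cap P$, one at a time, raises the dimension each time until $P$ is filled. The forms in $W_j$ do not involve $X_0$, so $\dim(W_j\cap P)\le m$. Therefore
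$$\dim(W_j\cap P_j)\le\max\{0,\ j+m-\mu-1\}.$$

Modulo the prime ideal generated by $P_j$, the spaces $W_i\hat x_i$ with $i<j$ vanish, while $W_j\hat x_j$ has dimension $r-\dim(W_j\cap P_j)$. Summing over $j$ gives
$$\dim V\ge\sum_{j=0}^{\mu}\bigl(r-\max\{0,\ j+m-\mu-1\}\bigr)=r(\mu+1)-\binom m2.\qquad∎$$

The following theorem combines these counts with Theorem 3.9.

**Theorem 4.6 (Resolvents in a symbolic metric).** *Let $T$ be an analytic monotone operator on an open convex subset of $\mathbb R^k$, and suppose that $T$ is not algebraic. Let $y$ and all entries of the symmetric matrix $M$ be parameters. Then*
$$\operatorname{ar}(J_T)\ \ge\ \rho\mu-\binom{\min\{\rho,\mu\}}2\ \ge\ \mu.$$
*If $T=\nabla f$, then $1\le\rho\le\mu$ and*
$$\rho\mu-\frac{\rho(\rho-1)}2\ \le\ \operatorname{ar}(J_T)\ \le\ \frac{\mu(\mu+3)}2.\tag{9}$$

*Proof.* Suppose that $x=J_T$ has a $d$-formula, and let $U$ be its domain. Take $L$ and $r$ from Lemma 4.3. By Theorem 3.9, $x$ has a natural $(d+r)$-formula over $L$. By Lemma 4.3(b), $L\subseteq\operatorname{cl}(t)$ for a tuple $t$ of at most $d+r$ elements of $K_0$. The space $V:=\operatorname{span}\nabla t$ contains the $r$-dimensional space $\operatorname{span}\nabla L$. Lemma 4.5 gives
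$$d+r\ge r(\mu+1)-\binom{\min\{r,\mu\}}2.$$
The expression $r\mu-\binom{\min\{r,\mu\}}2$ increases with $r$ and equals $\mu$ at $r=1$. Since $r\ge\rho\ge1$, the lower bounds follow.

For the upper bound, choose linear coordinates $x=(x',x'')$, with $x'\in\mathbb R^\mu$, in which $f$ is a quadratic polynomial plus a function $g(x')$. The equations for $x''$ are linear. Eliminating $x''$ leaves
$$M'x'+\nabla g(x')=y',$$
where the symmetric $\mu\times\mu$ matrix $M'$ and the vector $y'$ are rational in $(M,y)$. So $x'$ is an analytic function of $\mu(\mu+3)/2$ rational functions, and $x''$ is rational in $(M,y,x')$. ∎

**Corollary 4.7.** *Let $f$ be analytic and convex on an open convex subset of $\mathbb R^k$. Suppose that its proximity operator in a fully symbolic metric has a $1$-formula. Then either $\nabla f$ is algebraic, or*
$$f(x)=q(x)+g(\langle b,x\rangle)$$
*for a quadratic polynomial $q$, a vector $b$ and a function $g$ of one variable.*

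*Proof.* If $\nabla f$ is not algebraic, Theorem 4.6 gives $\mu\le1$. ∎

**Remark 4.8 (Scope).** We do not determine, for a general $f$, where the arity lies in the interval (9). When $\rho=\mu$, the two ends differ by $\mu$. The lower bounds use the symbolic entries of $M$, and make no claim about a fixed numerical metric or a single symbolic step size. Since algebraic functions are free, they also say nothing about the algebraic form of Hilbert's thirteenth problem.

## 5 Examples and Illustrations

We first show that both ends of (9) occur and that Corollary 3.10 is optimal. We then turn to some functions used in practice.

### 5.1 Sharpness of the Bounds

**Example 5.1 (The lower bound is attained).** Let $\alpha_1,\dots,\alpha_k>0$ be such that $1,\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$. Consider the convex function
$$f(x):=\prod_ix_i^{-\alpha_i}$$
on the positive orthant, and put $T:=\nabla f$.

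On an algebraic curve in $\operatorname{gph}T$, the functions $x_i$ and $f=-x_1T_1/\alpha_1$ would be meromorphic on a compact Riemann surface. They would satisfy
$$\frac{df}f+\sum_i\alpha_i\frac{dx_i}{x_i}=0.$$
Taking residues shows that no $x_i$ has a zero or a pole, so all of them are constant. Hence there is no such curve, and $\rho=\mu=k$.

For $y>0$, put
$$c:=\Bigl(\prod_iy_i^{\alpha_i}\Bigr)^{1/(1+\sum_i\alpha_i)},\qquad \Lambda:=\operatorname{diag}(c/y_i).$$
Then $f(\Lambda\xi)=cf(\xi)$, and the substitution $x=\Lambda\xi$ gives
$$J_T(M,y)=\Lambda\,J_T\bigl(c^{-1}\Lambda M\Lambda,\ (1,\dots,1)\bigr).$$
This is a formula in functions of $k(k+1)/2$ variables. With Theorem 4.6, it gives
$$\operatorname{ar}(J_T)=\frac{k(k+1)}2.$$

Here the field in Lemma 4.3 is $\operatorname{cl}(x)$. By that lemma and Lemma 4.5, every natural formula needs $k(k+3)/2=\operatorname{ar}(J_T)+k$ variables. So the number $d+k$ in Corollary 3.10 cannot be lowered, for any $k$.

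**Example 5.2 (The upper bound is attained).** Let $f$ be analytic and satisfy no algebraic partial differential equation. Such functions exist by Hilbert's counting argument [19], and adding a quadratic makes them locally convex. We claim that $\operatorname{ar}(J_{\nabla f})=n=k(k+3)/2$.

Suppose that there is an $(n-1)$-formula. Let $K\subseteq K'$ be the step at which $x$ first appears, and take $\widetilde K$ and $t$ from Lemma 3.8. By Lemma 4.2(a), $K\cap\operatorname{cl}(x)=\mathbb C$. By Lemmas 3.7 and 3.8, $\operatorname{cl}(x)$ is then independent of $\widetilde K$ over $K_0$. The $x_i$ and the derivatives of $f$ of order at least two are algebraically independent over $K_0$, and hence over $\widetilde K$.

Choose a nonzero $D=(\dot M,\dot y)\in\Delta$, with coefficients in $\widetilde K$, which annihilates $t$. Then
$$(M+\nabla^2f(x))\,Dx=\dot y-\dot Mx\ne0.$$
Differentiating repeatedly shows that, for $j\ge2$, the vector $D^jx$ involves the derivatives of $f$ of order $j+1$ nontrivially, and none of higher order. So the vectors $D^jx$ have infinite transcendence degree over $\widetilde K$.

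On the other hand, $x$ is algebraic over $\widetilde K(c)$ for a finite tuple $c$ from $\operatorname{cl}(t)$. Since $Dc=0$, every $D^jx$ is algebraic over the same field. This is a contradiction.

### 5.2 Some Standard Penalties

Throughout this subsection, all entries of the metric are symbolic. We use the fact that a nonconstant function and its exponential cannot both be algebraic on an algebraic curve.

**Example 5.3 (Separable functions).** Let $f(x)=\sum_if_i(x_i)$, where each $f_i$ is analytic and convex and no $f_i'$ is algebraic. An algebraic curve in $\operatorname{gph}\nabla f$ would project onto a piece of some $\operatorname{gph}f_i'$, so $\rho=\mu=k$. The arity is therefore at least $k(k+1)/2$. This covers the entropy $\sum_ix_i\log x_i$, the logistic loss $\sum_i\log(1+e^{x_i})$, and $\sum_ix_i^p$ on the positive orthant for irrational $p>1$.

**Example 5.4 (Log-sum-exp).** Let $f(x)=\log\sum_ie^{x_i}$ with $k\ge2$, and put $T:=\nabla f$. Since $T_i/T_k=e^{x_i-x_k}$, the differences $x_i-x_k$ are constant on every algebraic curve in the graph. So $\rho\ge k-1$. Since $f-x_k$ depends only on these differences, $\mu\le k-1$. By (9), the arity lies between $k(k-1)/2$ and $(k-1)(k+2)/2$.

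**Example 5.5 (Matrix entropy).** Let $f(X)=\operatorname{tr}(X\log X)$ on the positive definite $m\times m$ matrices, so that $k=m(m+1)/2$. The eigenvalues of $X$ are constant on algebraic curves in $\operatorname{gph}\nabla f$, and hence $\rho\ge m$. If $B$ is symmetric and $\operatorname{tr}(B\log X)$ is affine in $X$, then taking $X=I+tvv^\top$ shows that $B=0$. So $\mu=k$. The arity is therefore at least
$$mk-\binom m2=\frac{m(m^2+1)}2.$$

### 5.3 Separable Operators in a Sparse Metric

In a diagonal metric, the resolvent of a separable analytic operator has arity at most $2$ in every dimension. This is what makes the coordinatewise computations of [12] possible. Once the coordinates are connected, every symbolic entry of the metric costs a variable.

**Proposition 5.6.** *Let $T=T_1\times\dots\times T_k$, where each $T_i$ is analytic, nondecreasing and not algebraic. Let $M$ have a symbolic diagonal, symbolic entries on the $e$ edges of a connected graph, and zeros elsewhere. Then*
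$$k+e\le\operatorname{ar}(J_T)\le2k+e.$$

*Proof.* The upper bound is the number $n$ of parameters. For the lower bound, suppose that there is a $d$-formula. As in Example 5.3, $\rho=k$. By Theorem 3.9 and Lemma 4.3, $\operatorname{cl}(x)\subseteq\operatorname{cl}(t)$ for a tuple $t$ of at most $d+k$ elements of $K_0$.

If $d+k<n$, then some nonzero direction $(\dot M,\dot y)$ over $K_0$ annihilates $t$. It therefore annihilates $x$, which means that $\dot y=\dot Mx$.

However, $\operatorname{gph}T$ is a product of Zariski dense plane curves. So $\mathbb C(a,x)=\mathbb C(M,x,T(x))$ has transcendence degree $n+k$, and $x_1,\dots,x_k$ are algebraically independent over $K_0$. This forces $\dot M=0$ and $\dot y=0$, a contradiction. Hence $d\ge n-k=k+e$. ∎

For instance, the proximity operator of the entropy in a diagonal metric needs only Lambert's $W$. In a symbolic tridiagonal metric, every formula for it contains a special function of at least $2k-1$ variables.
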